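# Online Non-Preemptive Scheduling with Rejection for All Norms of Flow-Time at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejecting a small fraction of the input makes competitive non-preemptive scheduling possible. For total weighted flow-time on unrelated machines, Lucarelli, Thang, Srivastav and Trystram obtained the ratio $O(1/(\epsilon_r\epsilon_s))$ with speed $1+\epsilon_s$, rejecting an $\epsilon_r$-fraction of the weight. Later work obtained $O(1/\epsilon_r^3)$ without extra speed. For all $\epsilon_r\in(0,1)$ and $\epsilon_s\in[0,1]$, we give a deterministic algorithm in the same model with ratio
$$O\Big(\frac{1}{\epsilon_r(\epsilon_r+\epsilon_s)}\Big),$$
which is $O(1/\epsilon_r^2)$ at unit speed. A single schedule attains this ratio *simultaneously* for all weighted $\ell_k$-norms of flow-time and for the maximum flow-time, even against a preemptive and migratory adversary. For $\epsilon_r\le1/4$, the ratio is optimal up to a constant among deterministic non-preemptive algorithms without restarts, already for $k=1$. A variant of the algorithm is $O(1/\epsilon_r^3)$-competitive at unit speed for the maximum weighted flow-time.

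**Keywords and phrases:** Online algorithms, Non-preemptive scheduling, Rejection, All-norm guarantees, Dual fitting

## 1 Introduction

Worst-case analysis says little about non-preemptive flow-time scheduling, because one badly timed start can make any online algorithm arbitrarily worse than the optimum. Resource augmentation gives the algorithm an advantage that offsets such mistakes. Faster machines are not enough here [14]. The *rejection* model of Choudhury et al. [5] instead lets the algorithm discard a small fraction of the total weight. Lucarelli et al. [14, Theorem 5] combined the two advantages and proved the ratio $2(1+\epsilon_r)(1+\epsilon_s)/(\epsilon_r\epsilon_s)$ for total weighted flow-time on unrelated machines.

A bound on the total does not protect individual jobs from long delays. The usual remedy is to fix an $\ell_k$-norm and design an algorithm for that norm. We show that no such choice is needed. One schedule serves all $k$, at asymptotically the ratio that $k=1$ alone requires of a deterministic algorithm.

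### 1.1 Universal Competitiveness and Approach

Let $F_j$ be the time that job $j$, of weight $w_j$, spends in the system until the algorithm completes or rejects it. Let $F_j^*$ be its flow-time in a *reference schedule*, which completes all jobs at unit speed. Write $x^+=\max\{x,0\}$. The following notion is a weighted form of approximate majorization (compare [2, 8]).

▶ **Definition 1.** An algorithm is *universally $\rho$-competitive* if for every instance, every reference schedule and every $\theta\ge0$,
$$\sum_j w_j(F_j-\rho\theta)^+\le\rho\sum_j w_j(F_j^*-\theta)^+. \tag{1}$$

The case $\theta=0$ is competitiveness for total weighted flow-time. The whole family of inequalities controls every nondecreasing convex cost (Lemma 2).

We prove (1) with duality for the linear objective only, applied to a *window* of recent jobs. At each arrival, the algorithm knows a window whose reference cost is at least a constant fraction of an accumulated lower bound $Z$. It uses the average cost in that window to set a cap on delays. Markov's inequality shows that little weight reaches the cap. Conversely, a large cap certifies that every reference schedule has large delays in the window.

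Non-preemption needs a second idea. A running job can create a backlog that is too heavy to reject. We exempt waiting of this kind from the cap and charge it to the job that caused it. As a result, the losses from capping and from non-preemption add rather than multiply.

### 1.2 Our Contributions

All results concern unrelated machines of speed $1+\epsilon_s$, with $\epsilon_s\in[0,1]$, and rejection of at most an $\epsilon_r$-fraction of the weight. As in [14], a running job may be rejected but is never restarted. Our algorithms are deterministic, know both parameters, and dispatch each job on arrival.

The main result (Theorem 11) is a universally $O(1/(\epsilon_r(\epsilon_r+\epsilon_s)))$-competitive algorithm. Up to the constant factor, which is large and which we have not optimized, it contains the main theorem of [14]. At unit speed it improves the ratio $O(1/\epsilon_r^3)$ of [10, 12] to $O(1/\epsilon_r^2)$. In both cases the guarantee extends from one objective to all weighted $\ell_k$-norms and the maximum flow-time together.

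Two lower bounds for deterministic algorithms address the two ends of this range. For $k=1$ and $\epsilon_r\le1/4$, the ratio is optimal up to a constant (Lemma 3). At unit speed and for small $\epsilon_r$, an immediate-dispatch algorithm whose ratio for $k=1$ is polynomial in $1/\epsilon_r$ has ratio $\Omega(\epsilon_r^{-2}/\log(1/\epsilon_r))$ for the maximum flow-time (Lemma 4).

Finally, a variant of the algorithm is $O(1/(\epsilon_r^2(\epsilon_r+\epsilon_s)))$-competitive for $\max_j w_jF_j$ (Theorem 12).

### 1.3 Related Work

Lucarelli et al. [11] removed the extra speed from [14] for unit weights. For general weights, Gupta, Kumar and Li [10] and Lucarelli et al. [12] obtained $O(1/\epsilon_r^3)$, and [10] also gives $O(1/\epsilon_r^2)$ on a single machine. These are the best published bounds without extra speed that we know.

For a prescribed $k$, the paper [14] states the ratio $O(k^{1+3/k}\epsilon_r^{-1/k}\epsilon_s^{-1-2/k})$. This is smaller than our ratio for some parameters, but it needs extra speed, is unbounded in $k$, and uses a different algorithm for each $k$. With preemption and restricted assignment, rejection alone gives $\epsilon_r^{-O(1)}$ for a weighted $\ell_k$-norm [6] and $O(1/\epsilon_r^4)$ for the maximum weighted flow-time [5]. For the latter objective, a non-preemptive algorithm is known on related machines [13].

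Guarantees for all $\ell_k$-norms of flow-time are known on one machine and on identical machines, using preemption and extra speed [4, 9]. On unrelated machines, constant extra speed alone cannot give such a guarantee with immediate dispatch, because of the logarithmic lower bound for load balancing [3].

Several of our ingredients are borrowed. Dispatching by marginal cost and its dual-fitting analysis come from Anand, Garg and Kumar [1]. Dispatching according to a simulated faster system, and rejecting periodically within buckets, appear in [10]. Periodic rejection is also suggested in [5], which rejects jobs that wait too long as well. The rule for interrupting a running job is essentially that of [14]. What we add is the window bound, the cap derived from it, and the exemption from the cap.

## 2 Problem Definition and Notation

Let $\mathcal M$ be the set of machines. The jobs of the finite set $\mathcal J$ are numbered $1,2,\dots$ in order of arrival, and jobs with equal release times are presented one by one. At its release time $r_j$, job $j$ reveals its weight $w_j>0$ and its sizes $p_{ij}\in(0,\infty]$, at least one of which is finite. We only consider pairs $(i,j)$ with finite $p_{ij}$. For a set $J$ of jobs, $w(J)$ denotes its total weight.

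The algorithm's machines have speed $s=1+\epsilon_s$. A started job runs until it is completed or rejected. On every instance, the rejected weight must be at most $\epsilon_r w(\mathcal J)$. Since the input may stop at any moment, this bound then holds at all times with respect to the weight released so far.

A reference schedule has unit speed and completes every job. It may preempt and migrate, but it never runs a job on two machines at the same time. Our upper bounds count the time that rejected jobs spend in the system. Our lower bounds hold even if that time is not counted and the adversary is non-preemptive.

The *density* $\delta_{ij}$ is $w_j/p_{ij}$ rounded down to a power of two, so
$$\delta_{ij}p_{ij}\le w_j<2\delta_{ij}p_{ij}.$$
The letters $d,d'$ range over $\{2^c:c\in\mathbb Z\}$. We often use $\sum_{d\le d'}d=2d'$ and $\sum_{c\ge0}2^{-c/2}<4$.

▶ **Lemma 2.** *A universally $\rho$-competitive algorithm satisfies $\sum_jw_jg(F_j)\le\sum_jw_jg(\rho F_j^*)$ for every reference schedule and every nondecreasing convex $g:[0,\infty)\to\mathbb R$. It is $\rho$-competitive for $(\sum_jw_jF_j^k)^{1/k}$ for all $k\ge1$, and for $\max_jF_j$. With unit weights, it is $\rho$-competitive for every norm that is invariant under permutations and sign changes.*

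**Proof.** On the finite set consisting of $0$, the $F_j$ and the $\rho F_j^*$, the function $g$ agrees with its piecewise linear interpolation. This has the form $g(0)+\sum_lc_l(x-x_l)^+$ with $c_l,x_l\ge0$. Applying (1) with $\theta=x_l/\rho$ proves the first claim. For the next two, take $g(x)=x^k$, and take $\theta=\max_jF_j^*$ in (1).

The sum of the $q$ largest entries of a nonnegative vector $x$ equals $\min_{\theta\ge0}\big(q\theta+\sum_j(x_j-\theta)^+\big)$. With unit weights, (1) therefore bounds each such sum for $F$ by the corresponding sum for $\rho F^*$. Fan's dominance theorem [7] states that these inequalities imply $\|F\|\le\|\rho F^*\|$ for every norm of the stated kind. ◀

## 3 Scheduling to Minimize All Norms of Flow-time

We begin with the limits on what can be achieved. The first construction uses the familiar device of releasing a stream of short jobs behind a long one.

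▶ **Lemma 3.** *Let $\epsilon_r\le1/4$ and $\epsilon_s\in[0,1]$. On two machines, every deterministic non-preemptive algorithm without restarts has ratio at least $1/(128\,\epsilon_r(\epsilon_r+\epsilon_s))$ for total weighted flow-time.*

**Proof.** Release a job of weight 1 and of size 1 on both machines. It cannot be rejected while it is alone, so it starts at some time $t_0$, say on machine 1.

Put $L=1/(8(\epsilon_r+\epsilon_s))$ and $\alpha=(L+\frac12)/K$, where $K$ is a large integer. At each time $t_0+q\alpha$, for $1\le q\le K$, release a short job of size $\alpha$ and weight $\alpha/\epsilon_r$ that can run only on machine 1. The adversary runs the first job on machine 2 and pays $1+(L+\frac12)\alpha/\epsilon_r\le2$.

Up to time $t_0+\frac12$ the rejection budget is at most $\epsilon_r+\frac12<1$. Since $s\le2$, the first job occupies machine 1 until then. The short jobs that are ever rejected have total size at most $\epsilon_r^2+\epsilon_r(L+\frac12)$. So at time $t_0+\frac12+y$, with $0\le y\le L$, the remaining work of the short jobs that are eventually completed is at least
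$$\tfrac12+y-\alpha-sy-\epsilon_r^2-\epsilon_r\big(L+\tfrac12\big)\ \ge\ \tfrac12-\alpha-\tfrac18-\tfrac3{16}\ \ge\ \tfrac18 .$$
The algorithm thus pays at least $L/(8\epsilon_r)$. ◀

The second construction starts with the orthogonal-step adversary from vector balancing games [15].

▶ **Lemma 4.** *Let $\epsilon_s=0$ and $\epsilon_r\le1/192$. Suppose that a deterministic, non-migratory, immediate-dispatch algorithm on two machines has ratio $\rho_1\ge1$ for total weighted flow-time and ratio $\rho_\infty\ge1$ for maximum flow-time. Then $\rho_\infty(1+\log\rho_1)=\Omega(1/\epsilon_r^2)$, even if the algorithm may preempt.*

**Proof.** Set $B=\lfloor1/(192\epsilon_r)\rfloor$, $M=8B^2$, $T=\lceil\rho_\infty\rceil$ and $L=\lceil\log_2\rho_1\rceil+9$. We assume $TL\le B/(16\epsilon_r)$ and derive a contradiction. A job rejected on arrival is regarded as dispatched to some machine on which its size is finite.

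*Phase 1.* Let $y_i-1$ be the backlog that machine $i$ would have if it never rejected a job and never idled unnecessarily. Initially $y=(1,1)$. At each time $0,\dots,M-1$, release a job with sizes $(a_1,a_2)=(y_2,y_1)/\|y\|_2$. Suppose that it is dispatched to machine 1, the other case being symmetric. Then release a job of size 1 for machine 1 only, and a job of size $1-a_2$ for machine 2 only. All three jobs have weight 1, and the adversary finishes them within one time unit.

One time unit later, the new $y$ is coordinatewise at least the positive vector $y+(a_1,-a_2)$. The step $(a_1,-a_2)$ is a unit vector orthogonal to $y$, so $\|y\|_2^2$ grows by at least 1. At time $M$, some machine, say machine 1, therefore has $y_1-1\ge2B-1\ge B$.

*Phase 2.* For $l=0,\dots,L-1$, block $l$ is the interval $[M+lT,M+(l+1)T)$. In it, release a job of size $\alpha$ and weight $2^l\alpha$ for machine 1 every $\alpha$ time units, where $\alpha=2^{-L}/T$. The adversary has maximum flow-time at most 1 and total weighted flow-time at most $24B^2+1\le25B^2$.

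Fix $l$ and omit all blocks after block $l+1$. The truncated instance has weight at most $24B^2+2^{l+2}T$. Consider a job from phase 1 or from blocks $0,\dots,l$ that is completed in the truncated run. It finishes within time $T$ of its release, which is before the two runs can differ, so it is also completed in the full run. Hence, among the jobs of phase 1 and blocks $0,\dots,l$, the full run rejects weight at most $\epsilon_r(24B^2+2^{l+2}T)$.

Size is at most weight in phase 1, and is $2^{-l}$ times weight in block $l$. Grouping phase 1 with block 0, the total rejected size is at most
$$\sum_{l<L}\epsilon_r(24B^22^{-l}+4T)\le48\epsilon_rB^2+4\epsilon_rTL\le B/2 .$$
Phase 2 brings work at rate 1. So at time $M+LT$, machine 1 still has at least $B/2$ work of jobs that it eventually completes. Their flow-times are at most $T$, so they belong to the last block. They cost at least $2^{L-1}(B/2)^2/2\ge32\rho_1B^2$, a contradiction. ◀

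### 3.1 Linear Programming Formulation

For a set $I$ of jobs, let $x_{ij}(t)\ge0$ be the rate at which machine $i$ processes $j\in I$ at time $t\ge r_j$. Consider the program
$$\min\ \sum_{i}\sum_{j\in I}\int_{r_j}^\infty w_j\Big(\frac{6(t-r_j)}{p_{ij}}+2\Big)x_{ij}(t)\,dt$$
$$\text{subject to}\qquad\sum_i\int_{r_j}^\infty\frac{x_{ij}(t)}{p_{ij}}\,dt=1\quad\forall j\in I,\qquad\sum_{j\in I}x_{ij}(t)\le1\quad\forall i,t.$$
Any reference schedule, restricted to $I$, is feasible. It processes $j$ only during $[r_j,r_j+F_j^*]$ and has $\sum_ix_{ij}(t)\le1$, so its value is at most $8\sum_{j\in I}w_jF_j^*$.

The dual has variables $\lambda_j$ and $\gamma_i(t)\ge0$, and constraints
$$\frac{\lambda_j}{p_{ij}}-\gamma_i(t)\le w_j\Big(\frac{6(t-r_j)}{p_{ij}}+2\Big)\qquad\forall i,\ j\in I,\ t\ge r_j. \tag{2}$$
Multiplying (2) by $x_{ij}(t)$, integrating and summing shows that every feasible dual solution satisfies
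$$\sum_{j\in I}\lambda_j-\sum_i\int\gamma_i(t)\,dt\le8\sum_{j\in I}w_jF_j^*. \tag{3}$$

### 3.2 Algorithm and Dual Variables

The algorithm $\mathcal A$ uses the parameters
$$N=\Big\lceil\frac6{\epsilon_r}\Big\rceil,\qquad\eta=\frac13\Big(\epsilon_s+\frac1{2N}\Big),\qquad\sigma=1+\eta\le\frac32,\qquad\kappa=1032N .$$

**Dispatching policy.** For each machine $i$ and density $d$, the algorithm simulates a fluid queue $V_{id}$, initially empty. The queue drains at rate $\sigma$ while it is positive. It jumps by $p_{ij}$ whenever a job $j$ with $\delta_{ij}\ge d$ is dispatched to $i$. Rejections do not affect these queues.

Let $\Phi=\frac12\sum_{i,d}d\,V_{id}^2$. Dispatching a new job $j$ to machine $i$ would increase $\Phi$ by
$$\Delta_{ij}=p_{ij}\sum_{d\le\delta_{ij}}d\,V_{id}+\delta_{ij}p_{ij}^2 .$$
The job goes to a machine that minimizes $\Delta_{ij}+w_jp_{ij}$, and the minimum is its dual variable $\lambda_j$. We write $p_j,\delta_j,\Delta_j$ for the values on the chosen machine.

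**Window and cap.** Let $\Phi_n$ be the value of $\Phi$ just after job $n$ is dispatched. With $\Phi_0=Y_0=Z_0=0$, define for $n\ge1$
$$Y_n=\Phi_n+\sum_{j\le n}(\eta\Delta_j+w_jp_j),\qquad Z_n=\max_{l\le n}Y_l,$$
$$I_n=\{j\le n:Z_j>Z_n/4\},\qquad H_n=\frac{\kappa Z_n}{w(I_n)} .$$
The *window* $I_n$ is an interval of indices ending at $n$. *Step $n$* lasts from the arrival of job $n$ to the arrival of job $n+1$, or forever if $n$ is the last job. During step $n$, the *cap* $H_n$ applies on all machines.

**Scheduling policy.** A job that is not rejected on arrival is *admitted*. It then *waits* until it is started or rejected. A free machine with waiting jobs starts one of highest density. We write $S_h$ for the starting time of job $h$.

**Rejection policy.** Each job has a *charge* $b_j=p_j+\eta X_j$. Here $X_j$ is the time for which $j$ has so far waited without being excused, in the sense defined below. The following rules are applied in order at each arrival, and Rule 2 is also enforced between arrivals.

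1. The *type* of job $j$ consists of its machine, $\delta_j$ and $\lfloor\log_2p_j\rfloor$. Every $N$-th job of each type is rejected on arrival.
2. A job that has not started is rejected as soon as its charge is at least the current cap. This includes a job that has just arrived.
3. Each started job $h$ has a set $B_h$, initially empty. Suppose that $j$ is admitted to the machine that is running $h$. If $w(B_h)+w_j>Nw_h$, then $h$ is interrupted and rejected. Otherwise $j$ joins $B_h$.

Jobs never leave $B_h$, and the set is retained after $h$ stops. We always have $w(B_h)\le Nw_h$.

**Excused waiting.** Let $Q_{id}(t)$ be the total size of the jobs of density exactly $d$ that wait on machine $i$ at time $t$. Their *blocker* is the job $h$ of density less than $d$ that started most recently on $i$, if there is one. These waiting jobs are *excused by $h$* at time $t$ if both
$$\text{(a)}\quad t<S_h+p_h/\eta\qquad\text{and}\qquad\text{(b)}\quad Q_{id}(t)\le2A_{hd},\ \text{ where }A_{hd}=\sum_{l\in B_h:\ \delta_l\ge d}p_l$$
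is evaluated at time $t$. Let $E_j$ be the total time for which $j$ is excused. A job that is not admitted has $F_j=0$. For an admitted job, the final values satisfy
$$F_j\le p_j+X_j+E_j\le b_j/\eta+E_j. \tag{4}$$

Simultaneous events are handled in the following order: completions, rejections that are due under the current cap, arrivals, and starts. In particular, every started job runs for a positive time. A quantity at time $t$ refers to the state after all events at $t$. Each job causes at most four events: its arrival, its start, its departure and the expiry of (a). The set of excused jobs is constant between events, so the algorithm is well defined.

### 3.3 Analysis

The first lemma fits a dual solution to a window of jobs.

▶ **Lemma 5.** *For every reference schedule and every $n\ge1$, we have $Z_n\le48\sum_{j\in I_n}w_jF_j^*$.*

**Proof.** Take any $0\le m<l$ and let $I=\{m+1,\dots,l\}$. Let $\widetilde V_{id}$ be the fluid queues that are fed by jobs $1,\dots,l$ only, and that drain at rate $\sigma$ before time $r_l$ and at rate $2\sigma$ afterwards. Define $\gamma_i(t)=\sum_dd\,\widetilde V_{id}(t)$ for $t\ge r_{m+1}$, and $\gamma_i(t)=0$ earlier.

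Let $j\in I$ and $t\ge r_j$. The value of $V_{id}$ that $j$ sees on arrival is at most $\widetilde V_{id}(t)+2\sigma(t-r_j)$. Hence, for every machine $i$,
$$\frac{\lambda_j}{p_{ij}}\le\frac{\Delta_{ij}}{p_{ij}}+w_j\le\gamma_i(t)+4\sigma\delta_{ij}(t-r_j)+2w_j .$$
Since $4\sigma\delta_{ij}\le6w_j/p_{ij}$, the constraints (2) hold.

Put $D=\sum_{j\in I}\Delta_j$ and $P=\sum_{j\in I}w_jp_j$, so that $\sum_{j\in I}\lambda_j=D+P$. Between arrivals, $\frac12\sum_{i,d}d\,\widetilde V_{id}^2$ decreases at the drain rate times $\sum_{i,d}d\,\widetilde V_{id}$. It is at most $\Phi_m$ just before job $m+1$ arrives, and the jobs of $I$ add $D$ to it. It equals $\Phi_l$ just after job $l$ arrives, and eventually it reaches zero. Therefore
$$\sum_i\int\gamma_i(t)\,dt\le\frac{\Phi_m+D-\Phi_l}{\sigma}+\frac{\Phi_l}{2\sigma}.$$
Substituting into (3) and multiplying by $2\sigma\le3$ gives
$$\Phi_l+2\eta D+2\sigma P\le2\Phi_m+24\sum_{j\in I}w_jF_j^* .$$
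As $Y_l=Y_m-\Phi_m+\Phi_l+\eta D+P$ and $\Phi_m\le Y_m$, we obtain
$$Y_l\le2Y_m+24\sum_{m<j\le l}w_jF_j^*. \tag{5}$$

Now write $I_n=\{m+1,\dots,n\}$, so that $Y_m\le Z_m\le Z_n/4$. The maximum defining $Z_n$ is attained at some $l\in I_n$. By (5), $Z_n\le Z_n/2+24\sum_{j\in I_n}w_jF_j^*$. ◀

We next compare the real queues with the fluid queues. The following correction accounts for the rounding in Rule 1:
$$G_{id}(t)=\sum_j\Big(2p_j-\frac\eta4\sqrt{d/\delta_j}\,(t-r_j)\Big)^+,$$
where $j$ ranges over the jobs with $\delta_j\ge d$ dispatched to $i$ by time $t$. Let $U_{id}=V_{id}+G_{id}$. For $u\le t$, let $a_{id}(u,t)$ be the total size of the jobs of density at least $d$ admitted to $i$ during $[u,t]$.

▶ **Lemma 6.** *For all $i$, $d$ and $u\le t$, we have $a_{id}(u,t)\le U_{id}(t)+(s-\eta)(t-u)$.*

**Proof.** Let $J$ be the set of all jobs of density at least $d$ dispatched to $i$ during $[u,t]$. Their total size is at most $V_{id}(t)+\sigma(t-u)$.

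Consider a type with sizes in $[2^c,2^{c+1})$ that has $q\ge1$ jobs in $J$. These jobs are consecutive within the type, so Rule 1 rejects at least $q/N-1$ of them. The size removed is thus at least a $1/(2N)$-fraction of their total size, minus $2^c$.

For a fixed density $d'\ge d$, the terms $2^c$ of the types present in $J$ sum to at most $2p_j$, where $j$ is a longest job of density $d'$ in $J$. In turn, $2p_j$ is at most the term of $j$ in $G_{id}(t)$ plus $\frac\eta4\sqrt{d/d'}\,(t-u)$. Summing over $d'\ge d$ bounds all the terms $2^c$ together by $G_{id}(t)+\eta(t-u)$. Hence
$$a_{id}(u,t)\le U_{id}(t)+\Big[\Big(1-\frac1{2N}\Big)\sigma+\eta\Big](t-u).$$
The bracket is at most $1+2\eta-\frac1{2N}=s-\eta$. ◀

▶ **Lemma 7.** *If jobs of density $d$ wait on machine $i$ at time $t$ and are not excused, then $Q_{id}(t)\le2U_{id}(t)$.*

**Proof.** We omit the indices $i,d$ and call a job *dense* if its density is at least $d$. Let $u\le t$ be the earliest time such that the machine runs dense jobs throughout $[u,t)$; possibly $u=t$. Let $J$ be the set of dense jobs that run during $[u,t)$ or wait at time $t$. Then
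$$Q(t)\le\sum_{j\in J}p_j-s(t-u). \tag{6}$$

*Case 1: the machine runs no job just before $u$.* No job waits at that moment either, so all jobs of $J$ were admitted during $[u,t]$. By (6) and Lemma 6, $Q(t)\le U(t)$.

*Case 2: the machine runs a job $h$ that is not dense just before $u$.* Only dense jobs start during $[u,t)$. The same holds at time $t$, because a dense job is waiting. So $h$ is the blocker.

No dense job was waiting when $h$ started, so all jobs of $J$ were admitted during $(S_h,t]$. Moreover $s(u-S_h)\le p_h$. By (6) and Lemma 6,
$$Q(t)\le a(S_h,t)-s(t-u)\le U(t)+p_h-\eta(t-S_h).$$
If condition (a) fails, this gives $Q(t)\le U(t)$.

The jobs admitted during $(S_h,u)$ did not interrupt $h$, so they belong to $B_h$. Thus we also have
$$Q(t)\le A_{hd}+a(u,t)-s(t-u)\le A_{hd}+U(t).$$
If condition (b) fails, then $A_{hd}<Q(t)/2$, and so $Q(t)\le2U(t)$. ◀

▶ **Lemma 8.** *Up to the end of step $n$, the charges satisfy $\sum_{j\le n}w_jb_j\le129Z_n$.*

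**Proof.** By Lemma 7 and $w_j<2\delta_jp_j$, the weight of the unexcused waiting jobs at time $t$ is at most $4\sum_{i,d}d\,U_{id}(t)$. We integrate this bound up to the end of step $n$.

The potential $\Phi$ is nonnegative and decreases at rate $\sigma\sum_{i,d}d\,V_{id}$ between arrivals. So the integral of $\sum_{i,d}d\,V_{id}$ is at most $\sum_{j\le n}\Delta_j$. A job $j\le n$ contributes to the integral of $\sum_{i,d}d\,G_{id}$ at most
$$\sum_{d\le\delta_j}d\cdot\frac{8p_j^2}{\eta}\sqrt{\delta_j/d}\le\frac{32\,\delta_jp_j^2}{\eta}\le\frac{32\,w_jp_j}{\eta}.$$
Consequently $\sum_{j\le n}w_j(p_j+\eta X_j)\le\sum_{j\le n}(4\eta\Delta_j+129w_jp_j)\le129Z_n$. ◀

The next lemma limits the waiting that one job can excuse.

▶ **Lemma 9.** *If $h$ excuses $j$ at time $t$, then $t-r_j<p_h/\eta$. At any time, the jobs excused by $h$ have total weight at most $8w(B_h)$.*

**Proof.** Job $j$ has higher density than $h$ and has not started, so it was released after $S_h$. The first claim now follows from (a). By (b), the weight excused by $h$ is at most
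$$\sum_d2d\cdot2A_{hd}=8\sum_{l\in B_h}\delta_lp_l\le8w(B_h).\qquad◀$$

▶ **Lemma 10.** *Algorithm $\mathcal A$ rejects weight at most $\epsilon_rw(\mathcal J)$.*

**Proof.** Weights within a type differ by a factor of at most 4. So Rule 1 rejects weight at most $4w(\mathcal J)/N$.

For Rule 2, let $\mathcal J_e=\{n:4^e\le Z_n<4^{e+1}\}$ and $W_e=w(\mathcal J_{e-1}\cup\mathcal J_e)$ for $e\in\mathbb Z$. If $n\in\mathcal J_e$, then $I_n\subseteq\mathcal J_{e-1}\cup\mathcal J_e$, and hence $H_n\ge\kappa4^e/W_e$. Every job rejected by Rule 2 in a step $n\in\mathcal J_e$ has at least this charge. By Lemma 8, applied to the last such step, these jobs have total weight at most
$$\frac{129\cdot4^{e+1}\,W_e}{\kappa4^e}=\frac{W_e}{2N}.$$
The sum over $e$ is at most $w(\mathcal J)/N$.

If the admission of $j$ causes Rule 3 to reject $h$, then $w_h<w(B_h\cup\{j\})/N$. These sets are disjoint for different $h$, so Rule 3 rejects weight at most $w(\mathcal J)/N$. The three rules together reject at most $6w(\mathcal J)/N\le\epsilon_rw(\mathcal J)$. ◀

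▶ **Theorem 11.** *For all $\epsilon_r\in(0,1)$ and $\epsilon_s\in[0,1]$, the deterministic non-preemptive algorithm $\mathcal A$, on unrelated machines of speed $1+\epsilon_s$, rejects at most an $\epsilon_r$-fraction of the weight and is universally $\rho$-competitive with*
$$\rho=\frac{192\kappa}{\eta}=O\Big(\frac1{\epsilon_r(\epsilon_r+\epsilon_s)}\Big).$$
*In particular, it is $\rho$-competitive for all weighted $\ell_k$-norms of flow-time and for the maximum flow-time simultaneously.*

**Proof.** The estimate of $\rho$ follows from $N\le7/\epsilon_r$. By Lemmas 2 and 10, it remains to prove (1). Fix a reference schedule and $\theta\ge0$. Put $\tau=96\kappa\theta$, so that $\rho\theta=2\tau/\eta$. Let $n$ be the last index with $H_n>\tau$, and let $n=0$ if there is none. We compare both sides of (1) with $Z_n$.

*The reference schedule.* If $n\ge1$, then $H_n>\tau$ means $\theta\,w(I_n)<Z_n/96$. By Lemma 5,
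$$\sum_jw_j(F_j^*-\theta)^+\ge\sum_{j\in I_n}w_j(F_j^*-\theta)\ge\frac{Z_n}{96}. \tag{7}$$
For $n=0$ the resulting bound is trivial.

*Charges.* After step $n$ the cap is at most $\tau$. From then on, a job is admitted only if its size is below $\tau$, and a charge grows only while it is below $\tau$. So an admitted job whose final charge exceeds $\tau$ has index at most $n$, and it reached that charge by the end of step $n$. By Lemma 8,
$$\sum_{j\text{ admitted}}w_j(b_j-\tau)^+\le129Z_n. \tag{8}$$

*Excused waiting.* The quantity $(E_j-\tau/\eta)^+$ is at most the time for which $j$ is excused after $r_j+\tau/\eta$. If $h$ excuses $j$ at such a time, then $p_h>\tau$ by Lemma 9. Since $h$ was admitted, this forces $h\le n$. Job $h$ excuses others for at most $p_h/\eta$ time units, and at each moment it excuses weight at most $8w(B_h)\le8Nw_h$. Thus
$$\sum_jw_j(E_j-\tau/\eta)^+\le\frac{8N}{\eta}\sum_{h\le n}w_hp_h\le\frac{8N}{\eta}Z_n. \tag{9}$$

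Combining (4), (8) and (9), and then using (7), we get
$$\sum_jw_j(F_j-\rho\theta)^+\le\frac{129+8N}{\eta}Z_n\le\frac{96(129+8N)}{\eta}\sum_jw_j(F_j^*-\theta)^+ .$$
The last factor is at most $\rho$. ◀

## 4 Maximum Weighted Flow-time on Unrelated Machines

The weighted $\ell_k$-norms tend to $\max_jF_j$ as $k$ grows, so Theorem 11 does not cover the objective $\max_jw_jF_j$ of [5, 13]. A change of weights handles it.

Let $v_j=w_j^2$. Algorithm $\mathcal A'$ differs from $\mathcal A$ in two ways. It uses $v_j$ in place of $w_j$ in the definitions of $\delta_{ij}$, of the dispatching cost and of $Y_n$. It also uses the charge $b_j=w_j(p_j+\eta X_j)$. The denominator $w(I_n)$ of the cap and Rule 3 keep the original weights.

▶ **Theorem 12.** *For all $\epsilon_r\in(0,1)$ and $\epsilon_s\in[0,1]$, the deterministic non-preemptive algorithm $\mathcal A'$, on unrelated machines of speed $1+\epsilon_s$, rejects weight at most $\epsilon_rw(\mathcal J)$ and is $O(1/(\epsilon_r^2(\epsilon_r+\epsilon_s)))$-competitive for $\max_jw_jF_j$.*

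**Proof.** The proofs of Lemmas 5–9 do not depend on the thresholds at which Rules 2 and 3 reject. They therefore apply to $\mathcal A'$ with the weights $v_j$. Lemma 5 becomes $Z_n\le48\sum_{j\in I_n}v_jF_j^*$, and Lemma 8 becomes
$$\sum_{j\le n}w_jb_j=\sum_{j\le n}v_j(p_j+\eta X_j)\le129Z_n .$$
Within a type, the weights $w_j$ now differ by a factor of at most 2. So the proof of Lemma 10 applies unchanged.

Let $\Lambda=\max_jw_jF_j^*$. Then $Z_n\le48\Lambda\,w(I_n)$, so every cap is at most $H=48\kappa\Lambda$. Every admitted job thus satisfies $w_j(p_j+\eta X_j)\le H$.

Suppose that $h$ excuses $j$ at time $t$. By Lemma 9,
$$w_j^2\le8\sum_{l\in B_h}w_l^2\le8\,w(B_h)^2\le8N^2w_h^2,$$
and so $w_j\le3Nw_h$. The same lemma gives $w_j(t-r_j)\le3Nw_hp_h/\eta\le3NH/\eta$. This holds whenever $j$ is excused, so $w_jE_j\le3NH/\eta$. Altogether,
$$w_jF_j\le w_j(p_j+X_j+E_j)\le(1+3N)H/\eta=O(N^2/\eta)\,\Lambda.\qquad◀$$

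At unit speed the ratio is $O(1/\epsilon_r^3)$. This improves the ratio $O(1/\epsilon_r^4)$ of [5], while also removing preemption and allowing unrelated machines.

## 5 Conclusion

With rejection, one non-preemptive online schedule is competitive for all weighted $\ell_k$-norms of flow-time on unrelated machines. For $\epsilon_r\le1/4$ and $\epsilon_s\le1$, its ratio matches the deterministic lower bound for the total alone, up to a constant. Several questions are not settled here. A logarithmic gap separates Lemma 4 from Theorem 11, and we have no matching lower bound for Theorem 12. It would also be interesting to know whether one schedule can serve non-convex objectives too, such as the weight of the jobs delayed beyond a given threshold.
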